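# Sharp Overshoot Limits for Bayesian Risk-averse Control of Scalar Systems with Countably Many Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lin, Zhou and Zhang derive eventual stability of Bayesian risk-averse Model Predictive Control (MPC) from posterior consistency on a countable parameter space. We determine how far this conclusion can be strengthened to a bound on the expected state, for scalar, fully actuated systems with Gaussian noise and drift of order at most $|x|^b$, $b>1$. First, when the true model has prior mass at least $p$, the best guarantee over all countable families is $\exp(\Theta(p^{-\log_2 b}\log(1/p)))$. Second, credible-interval MPC with state costs has no such guarantee. In one example, with noise vanishing at the origin, its ambiguity sets always contain the true model and shrink to it, and the state converges almost surely, yet the expected state diverges doubly exponentially. Third, for one unknown coefficient on a uniform grid of $N$ points, the optimal overshoot is at most polylogarithmic in $N$ if $b<4$. It is $N^{\lambda/b+o(1)}$ if $b\ge4$, where $\lambda=(b+\sqrt{b^2-4b})/2$. In that regime, confining the controller to fixed-level credible intervals raises the optimum to $N^{\lambda-1+o(1)}$.

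## I. Introduction

A controller that learns its model online must act before learning is complete. Li, Lin, Zhou and Zhang [1] address this with a risk-averse MPC scheme whose ambiguity sets are nested credible intervals. Their analysis uses a countable parameter space, viewed as an arbitrarily fine approximation of a continuous one. It concludes that an identifiable and stabilizable nonlinear system is eventually stabilized with probability one (w.p.1). They also introduce risk-averse asymptotic stability (RAAS), which bounds the expected state at every time, and they leave the balance between exploration and exploitation open.

Their consistency proof bounds the total expected Kullback–Leibler prediction error by $\log(1/p)$, where $p$ is the prior mass of the true model. One might therefore hope that the transient depends mildly on $p$, and that refining the parameter space costs little. For Lipschitz dynamics there is support for this: under persistent excitation, regret logarithmic in the number of models is attainable [2]. Related work gives gain bounds for finitely many linear models [3], stability for finitely many nonlinear models [4], and stability for compact families under linear growth [5]. For a scalar linear system with adversarial noise, Ho [6] finds the exact minimax peak and shows that a midpoint rule without exploration attains it.

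Superlinear systems behave differently. Guo [7] proved that $x_{k+1}=\theta x_k^b+u_k+w_k$, with a continuously distributed unknown $\theta$, is stabilizable exactly when $b<4$. The threshold persists under bounded noise [8] and drops when $b$ also ranges over an interval [9]. These impossibility theorems use a continuum of parameters. On the countable families considered here stabilization is always possible, and the question is its cost. To our knowledge this cost has not been determined.

This paper makes three contributions.

1. *Overshoot and prior mass.* We find the optimal dependence of the overshoot on $p$, up to a constant factor in its logarithm. It is doubly exponential in the information bound $\log(1/p)$.
2. *Consistency without mean stability.* We give an example in which the MPC of [1], with state costs and vanishing noise, converges w.p.1 but has infinite overshoot.
3. *The cost of discretization and the value of exploration.* On a uniform grid, the optimal overshoot exponent jumps from $0$ to $1/2$ at $b=4$. We compute it for every $b$, both for all controllers and for those that stay within credible intervals. For $b\ge4$, exploration gains a polynomial factor, in contrast with [6].

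Section II recalls two tools, and Section III sets up the problem. Sections IV–VI present the three contributions, and Section VII concludes. The theorems are proved in the appendices.

## II. Background

RAAS requires a nested worst-case expectation of $|x_k|$ to be at most $\beta(|x_0|,k)$ for some $\beta\in\mathcal{KL}$. For every $\theta$ in the ambiguity set, it implies
$$\mathbb E_\theta|x_k|\le\beta(|x_0|,k)\le\beta(|x_0|,0).\tag{1}$$
Our lower bounds concern the left side of (1), so they hold for every risk measure that dominates the mean. Our upper bounds hold in every $L^q$, so they also cover Conditional Value at Risk.

We use *Ville's inequality* [10]: a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\sup_kM_k\ge t)\le1/t$.

## III. Problem Formulation

Fix $b>1$ and let $g(x)=\max\{1,|x|\}^b$. A *family* is a countable set $\Theta$ together with continuous functions $h_\theta$ satisfying $|h_\theta|\le g$. The system is
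$$x_{k+1}=\sigma(x_k)\big(h_\theta(x_k)+w_k\big)+u_k,\qquad x_0=1,\tag{2}$$
with i.i.d. standard Gaussian $w_k$. The noise is either *additive*, $\sigma\equiv1/4$, or *vanishing*, $\sigma(x)=\min\{1,|x|\}/4$. The first choice gives a transition density everywhere, as assumed in [1]. The second makes the origin an equilibrium, as (1) requires. All results hold for both unless stated otherwise.

A *controller* is any causal, possibly randomized, choice of $u_k\in\mathbb R$. Since $x_k\ne0$ w.p.1, we may write
$$u_k=-\sigma(x_k)a_k,\qquad z_k=h_\theta(x_k)+w_k,\qquad x_{k+1}=\sigma(x_k)(z_k-a_k).$$
Let $\mathcal F_k$ be generated by the states and inputs up to time $k$. Put $g_k=g(x_k)$ and $y_k=\log\max\{1,|x_k|\}$, so that $g_k=e^{by_k}$.

**Definition III.1 (Overshoot).** For $1\le q<\infty$, the overshoot of a controller at $\theta$ is
$$O_q(\theta)=\sup_k\big(\mathbb E_\theta|x_k|^q\big)^{1/q}.$$

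Every bound of the form (1) has $\beta(1,0)\ge O_1(\theta)$.

Let $\pi_0$ be a prior with positive masses, and let $\pi_k$ be the posterior given $\mathcal F_k$. For $\Theta\subset\mathbb R$ and $l\in(0,1)$, the equal-tail credible interval is
$$\mathcal C_k=\Big\{\theta\in\Theta:\ \pi_k((-\infty,\theta])\ge\tfrac{1-l}2,\ \ \pi_k([\theta,\infty))\ge\tfrac{1-l}2\Big\}.$$
It has posterior mass at least $l$ and contains the smallest posterior median. The forward-shrinking rule of [1] sets $\mathcal A_k=\mathcal C_k$ if $k=0$ or $\mathcal C_k\subseteq\mathcal A_{k-1}$, and $\mathcal A_k=\mathcal A_{k-1}$ otherwise.

At time $k$, *credible-interval MPC* computes, up to its horizon,
$$V_0=V_f,\qquad V_i(x)=L(x)+\inf_a\sup_{\theta\in\mathcal A_k}\mathbb E\,V_{i-1}\big(\sigma(x)(h_\theta(x)-a+w)\big),$$
and applies the last minimizer at $x_k$. We take $L$ and $V_f$ to be *state costs*: nonnegative, strictly increasing functions of $|x|$ with polynomial growth. There are no constraints.

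**Proposition III.1 (Midpoint Rule).** *Suppose the half-width $d(x)$ of $\{h_\theta(x):\theta\in\mathcal A_k\}$ is a nondecreasing function of $|x|$. Then, for any horizon, credible-interval MPC takes $a_k$ to be the midpoint of this range at $x_k$.*

*Proof.* Suppose $V_{i-1}$ is a state cost and $x\neq0$. Since $|t+w|$ increases stochastically, and strictly, with $|t|$, the quantity $\mathbb EV_{i-1}(\sigma(x)(t+w))$ is strictly increasing in $|t|$. The midpoint is therefore the unique minimizer. Moreover $V_i(x)=L(x)+\mathbb EV_{i-1}(\sigma(x)(d(x)+w))$ is again a state cost. ∎

The next proposition shows that, under vanishing noise, every controller used for our upper bounds also regulates the state to the origin.

**Proposition III.2 (Finite Overshoot Gives Convergence).** *Suppose the noise is vanishing, $O_2(\theta)<\infty$, and $|a_k|\le g_k$ after some deterministic time. Then $x_k\to0$ w.p.1 and in mean.*

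*Proof.* While $|x_k|\le1$, we have $|x_{k+1}|\le|x_k|(2+|w_k|)/4$. These factors are i.i.d. with mean below one. By Ville's inequality, a state in $[-\frac12,\frac12]$ therefore converges to zero with probability at least $1/2$. From $|x_k|\le R$, that interval is reached in one step with probability at least $c(R)>0$. Fatou's lemma gives $\liminf|x_k|<\infty$, so Lévy's zero–one law gives $x_k\to0$ w.p.1. Uniform integrability gives convergence in mean. ∎

## IV. Overshoot and Prior Mass

### A. A Bisection Controller

Let $\gamma=\log2/\log b$ and fix a tuning parameter $H\ge1$. Define
$$\psi_k=2+(y_k/H)^\gamma,\qquad\alpha_k=1/(\psi_k+1).$$
The controller keeps weights $\nu_k$ on $\Theta$, starting from $\nu_0=\pi_0$. It takes $a_k$ to be the smallest $\nu_k$-median of the predictions $h_\theta(x_k)$. After observing $x_{k+1}$, it sets
$$\nu_{k+1}(\theta)=2(1-\alpha_{k+1})\,\nu_k(\theta)\,\mathbf 1\{(h_\theta(x_k)-a_k)x_{k+1}>0\}+\alpha_{k+1}\pi_0(\theta).\tag{3}$$
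This combines bisection and halving [11], [12] with the fixed-share update of [13]. The feature needed here is that the sharing rate $\alpha_k$ decreases as the state grows.

### B. The Optimal Bound

**Theorem IV.1 (Optimal Dependence on the Prior Mass).**

*(i) For every family, prior and $\theta$, with $K=\pi_0(\theta)^{-\log_2b}$, the controller (3) satisfies*
$$\log O_q(\theta)\le C(b,q)\,K\big(H+H^{-1}\log^2(eK)\big).$$

*(ii) For every sufficiently small $p$, there is a family of at most $1/p$ models on which every controller satisfies*
$$\max_\theta\log O_1(\theta)\ge c(b)\,p^{-\log_2b}\log(1/p).$$
*These models have distinct predictions at every $|x|<1$.*

*Proof.* See Appendix A. ∎

**Remark.** Take $H=\log(ep^{-\log_2b})$ in (i) and the uniform prior in (ii). The best guarantee for all models of prior mass at least $p$ is then
$$\exp\!\big(\Theta(p^{-\log_2b}\log(1/p))\big).$$
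The choice $H=1$ needs no knowledge of $p$ and loses one factor $\log(1/p)$ in the exponent. Part (i) assumes no identifiability. The family in (ii) is strongly observationally distinguishable, in the sense of [1], at every $0<|x|<1$. That property therefore does not improve the bound.

## V. Consistency without Mean Stability

Theorem IV.1 shows that a finite overshoot is always available. Credible-interval MPC can miss it even when learning succeeds.

**Theorem V.1 (Divergence in Mean).** *Let $0<p<l<1$. There are a family $\Theta\subset\mathbb R$, a prior, and a true model $\theta^*$ with $\pi_0(\theta^*)=p$ and $h_{\theta^*}\equiv0$, such that credible-interval MPC with any horizon and any state costs satisfies the following.*

*(i) On every path, $\theta^*\in\mathcal A_k$ for all $k$.*

*(ii) W.p.1, $\pi_k(\theta^*)\to1$ and $\mathcal A_k=\{\theta^*\}$ eventually. Under vanishing noise, $x_k\to0$ w.p.1.*

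*(iii) $\mathbb E_{\theta^*}|x_k|\ge\exp(b^k)$ for all large $k$.*

*Proof.* See Appendix B. ∎

**Remark 1.** Take vanishing noise, $L=|x|$, $V_f=2|x|$ and terminal set $\mathbb R$. The input $u=0$ gives $V_i(x)\le C_i(|x|+|x|^{b^i})$ and terminal descent at $\theta^*$. Thus the three cost conditions of the Bayesian MPC stability theorem in [1] hold. Together with consistency and nested ambiguity sets containing $\theta^*$, they do not imply (1).

**Remark 2.** Consistency is proved directly, rather than through the sufficient condition of [1]. Each false model is listed twice, as $\pm\theta$, so that the equal-tail intervals are symmetric. Merging each pair gives the same closed loop with pairwise distinct models and one-sided credible intervals.

## VI. Parameter Grids and Exploration

Now let $h_\theta=\theta g$ on the grid $\Theta_N=\{1/N,2/N,\dots,1\}$, with the uniform prior. Write $a_k=v_kg_k$, so that $v_k$ is the coefficient the controller cancels. For $b\ge4$, let $\lambda\ge\mu>1$ be the roots of $t^2-bt+b$. In this section $b$, $q$ and $l$ are fixed and $N\to\infty$.

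### A. Unrestricted Controllers

**Theorem VI.1 (Optimal Overshoot on a Grid).** *If $1<b<4$, taking $v_k$ to be the smallest posterior median gives $\max_\theta O_q(\theta)\le(\log N)^{O(1)}$. If $b\ge4$, then*
$$\inf_{\text{controllers}}\ \max_{\theta\in\Theta_N}O_q(\theta)=N^{\lambda/b+o(1)}.$$

*Proof.* See Appendix C. ∎

**Remark.** Let $b\ge4$ and $\Theta=\mathbb Q\cap(0,1]$, which contains every grid. One controller has finite overshoot at each $\theta$, by Theorem IV.1. No controller admits a single $\beta$ in (1) for all $\theta$.

### B. Controllers Confined to Credible Intervals

**Definition VI.1 (Credible Controller).** A controller is *credible* if $v_k$ always lies in the convex hull of $\mathcal A_k\cup\mathcal C_k$.

The posterior-median controller is credible. By Proposition III.1, so is credible-interval MPC.

**Theorem VI.2 (The Price of Not Exploring).** *If $b\ge4$, then*
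$$\inf_{\text{credible controllers}}\ \max_{\theta\in\Theta_N}O_q(\theta)=N^{\lambda-1+o(1)}.$$

*Proof.* See Appendix D. ∎

**Remark.** The two exponents are $1/2$ and $1$ at $b=4$, and about $0.72$ and $2.62$ at $b=5$. An excursion roughly follows Guo's recursion $y_{k+1}=b(y_k-y_{k-1})$ [7], so $y_k$ grows by a factor $\lambda$ per step. It ends one step after $g_k$ exceeds $N$, because the grid is then resolved. By probing, a controller can make $g_k$ land just above $N$. A credible controller may land just below $N$ and suffer one more step. This accounts for the identity $\lambda-1=\lambda\cdot\lambda/b$.

## VII. Conclusion and Future Work

For the systems (2), countability makes stabilization possible at any polynomial growth rate, at the costs given by Theorems IV.1 and VI.1. Credible-interval MPC does not attain these costs in general. Three questions remain open: whether one controller attains the sharp bound for all $p$ at once, what the grid exponents are with several unknown coefficients, and how input penalties affect the MPC results.

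## Appendix A: Proof of Theorem IV.1 (Optimal Dependence on the Prior Mass)

**Upper bound.** Since $a_k$ is a median, the indicator in (3) retains at most half of the mass of $\nu_k$. By induction, $\nu_k(\Theta)\le1$. Also $\nu_k\ge\alpha_k\pi_0$ and $|a_k|\le g_k$.

Let $\theta$ be the true model and $p=\pi_0(\theta)$. Call a time $s$ a *reset* if $s=0$ or $|w_{s-1}|\ge|h_\theta(x_{s-1})-a_{s-1}|$. At a reset, $y_s\le\xi_s$, where $\xi_0=0$ and $\xi_s=\log\max\{1,|w_{s-1}|\}$.

If $k+1$ is not a reset, then $x_{k+1}$ has the sign of $h_\theta(x_k)-a_k$, and $|x_{k+1}|\le g_k$. Hence $y_{k+1}\le by_k$. Since $b^\gamma=2$, this gives $\psi_{k+1}+1\le2\psi_k$. By (3),
$$\frac{\nu_{k+1}(\theta)}{\nu_k(\theta)}\ge\frac{2\psi_{k+1}}{\psi_{k+1}+1}\ge\max\Big\{\frac43,\frac{\psi_{k+1}}{\psi_k}\Big\}.$$
Let $s$ be the last reset up to time $k$. From $\nu_s(\theta)\ge p/(2\psi_s)$ and $\nu_k(\theta)\le1$ we obtain
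$$\psi_k\le2\psi_s^2/p,\qquad(4/3)^{k-s}\le2\psi_s/p.$$
The first inequality gives $y_k\le H\psi_k^{1/\gamma}\le C_1K(H+\xi_s^2/H)$, with $C_1=C_1(b)\ge1$. Put $T=qC_1K$. Using the second inequality and summing over the possible values of $s$,
$$|x_k|^q\le\frac2p\sum_{s=0}^k\Big(\frac34\Big)^{k-s}(2+\xi_s^\gamma)\exp\big(TH+T\xi_s^2/H\big).$$
For $t\ge16T$ we have $T\log^2t\le4Tt\le t^2/4$. Therefore, for $s\ge1$,
$$T\xi_s^2/H\le T\log^2(16T)/H+w_{s-1}^2/4.$$
Since $\mathbb E[(2+\xi_s^\gamma)e^{w_{s-1}^2/4}]$ is a finite constant,
$$\mathbb E_\theta|x_k|^q\le C_2(b)\,p^{-1}\exp\big(TH+T\log^2(16T)/H\big).$$
As $\log(1/p)=\gamma\log K\le\gamma K$, part (i) follows.

**Lower bound.** Let $n=\lfloor\log_2(1/p)\rfloor$ and $\Theta=\{-1,1\}^n$. Put $R_1=b^{n/2}$ and $R_{j+1}=R_j^b/8$. For large $n$ we have $R_1\ge2$, $R_{j+1}\ge2R_j$, and
$$\log R_{n+1}\ge b^n\Big(\log R_1-\frac{\log8}{b-1}\Big)\ge\frac{nb^n\log b}4.$$
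Define the bands $B_j=\{R_j+\frac1{20}\le|x|\le R_{j+1}\}$ for $j\le n$, and $B_{n+1}=\{|x|\ge R_{n+1}+\frac1{20}\}$. Set
$$h_\theta(x)=\begin{cases}(1-|x|)^+\sum_j2^{-j}\theta_j,&|x|\le R_1,\\ \theta_j\,g(x),&x\in B_j,\ j\le n,\\0,&x\in B_{n+1}.\end{cases}$$
On the remaining gaps, interpolate $h_\theta/g$ linearly. Draw $\theta$ uniformly.

Since $h_\theta(1)=0$, the first observation carries no information. Suppose $a_0w_0\le0$ and $4R_1<|w_0|\le4R_1+1$. Then $|x_1|>R_1$. For either sign of $w_0$, the values that put $x_1$ in a gap have measure at most $1/5$. So $x_1$ lies in a band with probability at least $e^{-9b^n}$.

Now suppose $x_k\in B_j$ with $j\le n$, and $x_1,\dots,x_{k-1}$ lie in bands of smaller index. The likelihood does not involve $\theta_j$, so $\theta_j$ is uniform given $\mathcal F_k$. Thus $|\theta_jg_k-a_k|\ge g_k$ with conditional probability at least $1/2$.

Given $\theta$ as well, the probability that $|w_k|\le1$ and $x_{k+1}$ avoids the gaps is at least $0.68-0.08>1/2$. When both events occur, $|x_{k+1}|\ge(g_k-1)/4>R_{j+1}$, so the band index increases.

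The state therefore reaches $B_{n+1}$ by time $n+1$ with probability at least $4^{-n}e^{-9b^n}$. Hence
$$(n+1)\max_\theta O_1(\theta)\ge4^{-n}e^{-9b^n}R_{n+1}.$$
Since $b^n\ge p^{-\log_2b}/b$, part (ii) follows. ∎

## Appendix B: Proof of Theorem V.1 (Divergence in Mean)

**Construction.** Let $R_j=\exp(\Lambda b^{j/3})$, with $\Lambda$ so large that $R_1\ge4$, $R_{j+1}\ge R_j+1$ and $(b-b^{2/3})\Lambda\ge\log16$. Let $c_j=(1+1/j)/2$ and $\chi(t)=\min\{1,t^+\}$. Take $\Theta=\{0\}\cup\{\pm1/j:j\ge1\}$, $\theta^*=0$, $h_0\equiv0$, and
$$h_{\pm1/j}(x)=c_j+(g(x)-c_j)\,\chi(|x|-R_j+1).$$
This function equals $c_j$ for $|x|\le R_j-1$ and $g(x)$ for $|x|\ge R_j$. It is nondecreasing in $|x|$. With $\rho=l/4$, give the pair $\pm1/j$ prior mass $(1-p)(1-\rho)\rho^{j-1}$, split equally.

**Parts (i) and (ii).** The posterior is symmetric, so each $\mathcal C_k$ is a symmetric interval containing $0$. Hence $\mathcal A_k=\bigcap_{i\le k}\mathcal C_i$ contains $0$, and Proposition III.1 applies.

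Let $Q_k(\theta)$ be the likelihood ratio of $\theta\ne0$ against $0$. Since $h_\theta\ge1/2$ and $\mathbb Ee^{hw/2-h^2/4}=e^{-h^2/8}$, we have $\mathbb E_0\sqrt{Q_k(\theta)}\le e^{-k/32}$. Thus
$$\mathbb E_0\sqrt{1/\pi_k(0)-1}\le e^{-k/32}\sum_{\theta\ne0}\sqrt{\pi_0(\theta)/p}.$$
The right side is summable in $k$, so $\pi_k(0)\to1$ w.p.1. Eventually $\mathcal A_k=\{0\}$ and $a_k=0$. Under vanishing noise we then have $|x_{k+1}|\le|x_k||w_k|/4$, so $x_k\to0$ w.p.1.

**Part (iii).** For large $n$, the event
$$n^2\le w_0\le n^2+1,\qquad|w_k|\le1\quad(1\le k\le n)$$
has probability at least $e^{-n^4}$. Work on this event and put
$$m_k=\max\{j:R_j\le|x_k|\}=\lfloor3\log_b(y_k/\Lambda)\rfloor.$$
We have $x_1=(w_0-a_0)/4$ with $0\le a_0\le1$, so $m_1\le n$ and $m_1\to\infty$ as $n\to\infty$. Since $p<l$, we have $\mathcal C_0\ne\{0\}$. Hence $1/m_1\in\mathcal C_0$ for large $n$.

We show by induction, for $1\le k\le n$, that $1/m_k\in\mathcal A_k$ and $m_{k+1}-m_k\in\{2,3\}$. The earlier steps give $m_k\le4n$. They also give $|x_i|\le R_j-1$ for all $i<k$ and $j\ge m_k$. For such $j$,
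$$Q_k(\pm1/j)=\exp(c_jZ-kc_j^2/2),\qquad Z=\sum_{i<k}w_i\ge n^2-n\ge k.$$
This is nonincreasing in $j$ and at least $e^{(n^2-2n)/2}$. Consequently, for large $n$,
$$\frac{\pi_k(|\theta|<1/m_k)}{\pi_k(|\theta|=1/m_k)}\le\frac\rho{1-\rho}+C\rho^{-4n}e^{-(n^2-2n)/2}<l.$$
Since $\mathcal C_k$ has mass at least $l$, it contains $1/m_k$. So do the earlier intervals, and therefore $1/m_k\in\mathcal A_k$.

The predictions over $\mathcal A_k$ at $x_k$ thus range from $0$ to $g_k$. Hence $a_k=g_k/2$ and $g_k/16\le|x_{k+1}|\le g_k$. It follows that
$$b^{2/3}y_k\le by_k-\log16\le y_{k+1}\le by_k,$$
which completes the induction.

Finally, $y_{n+1}\ge b^n\big(y_1-\frac{\log16}{b-1}\big)\ge2b^{n+1}$ for large $n$. Therefore
$$\mathbb E_0|x_{n+1}|\ge\exp(2b^{n+1}-n^4)\ge\exp(b^{n+1}).\qquad∎$$

## Appendix C: Proof of Theorem VI.1 (Optimal Overshoot on a Grid)

For $b\ge4$, define $D_0=0$, $D_1=1$ and $D_{j+1}=b(D_j-D_{j-1})$. Since $\lambda+\mu=\lambda\mu=b$, we have $D_{j+1}=\lambda D_j+\mu^j$ and $D_j\ge j\mu^{j-1}$. Thus
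$$2\le\lambda\le D_{j+1}/D_j\le\min\{b,\lambda+\mu/j\},\qquad j\ge1.\tag{4}$$

### Lower Bound

We use a probabilistic version of the nested-interval argument for bounded noise (cf. [8]). Let $b\ge4$ and draw $\theta$ uniformly. Fix $\delta\in(0,1/4]$ and put $c_0=\log(32/\delta)$. Fix $W\ge12$ with $(\mu-1)\log(W/4)\ge c_0$. Define
$$t_1=\tfrac12,\qquad t_{k+1}=z_k/g_k,\qquad\delta_k=\delta/g_{k-1},\qquad I_k=[t_k-\delta_k,\,t_k+\delta_k]\qquad(k\ge1).$$
Let $G_k\in\mathcal F_k$ be the event that $a_0z_0\le0$, $W\le|z_0|\le W+1$, and
$$|t_{i+1}-t_i|\le\tfrac78\delta_i,\qquad|t_{i+1}-v_i|\ge\tfrac18\delta_i\qquad(1\le i<k).$$
Let $E_k=G_k\cap\{\theta\in I_k\}$.

**Lemma C.1.** *On $G_k$ we have $I_k\subseteq\dots\subseteq I_1$ and*
$$y_i\ge\lambda y_{i-1}+\log(W/4),\qquad1\le i\le k.\tag{5}$$
*If $N\delta\ge5$, then $\Pr(E_1)\ge c$, and $\Pr(E_{k+1}\mid\mathcal F_k)\ge c\Pr(E_k\mid\mathcal F_k)$ on $\{N\delta_k\ge5\}$. The constant $c\in(0,1)$ depends only on $\delta$ and an upper bound for $W$.*

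*Proof.* On $G_k$ we have $y_0=0$ and $|x_1|\ge W/4$. If $1\le i<k$ and $|x_i|\ge1$, then
$$x_{i+1}=g_i(t_{i+1}-v_i)/4,\tag{6}$$
so $y_{i+1}\ge b(y_i-y_{i-1})-c_0$. Equivalently,
$$y_{i+1}-\lambda y_i\ge\mu(y_i-\lambda y_{i-1})-c_0.$$
Induction gives (5). Hence $g_i/g_{i-1}\ge(W/4)^b\ge8$ for $i\le k$, and the intervals are nested.

The bound on $\Pr(E_1)$ holds because $\pi_0(I_1)\ge\delta$ and the density of $z_0$ given $\theta$ is bounded below on $[-W-1,W+1]$.

On $G_k$, the derivative of the log-likelihood at $t\in I_k$ satisfies
$$\Big|\sum_{i<k}g_i(z_i-tg_i)\Big|\le W+2+2\delta g_{k-1}.$$
Since $I_k$ has length $2\delta/g_{k-1}$, the posterior masses in $I_k$ differ by a factor of at most $e^W$.

Call $\theta$ *good* if $|\theta-t_k|\le\frac34\delta_k$ and $|\theta-v_k|\ge\frac14\delta_k$. Of the at most $2N\delta_k+1$ grid points in $I_k$, at least $N\delta_k-2$ are good. When $N\delta_k\ge5$, this is at least a quarter of them. If $\theta$ is good and $|w_k|\le\delta$, then $|t_{k+1}-\theta|\le\delta_{k+1}\le\delta_k/8$, so $E_{k+1}$ holds. As $w_k$ is independent of $(\mathcal F_k,\theta)$, the lemma follows. ∎

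Let $\tau$ be the first $k$ with $g_k>\delta N/5$, and let $S_k=E_{\min\{k,\tau+1\}}$. Applying the lemma on $\{\tau\ge k\}$ gives $\Pr(S_{k+1})\ge c\Pr(S_k)$.

Take $n=\lceil\log_2\log N\rceil+2$. By (5), $y_i\ge2^{i-1}$ on $G_i$, so $S_n$ forces $\tau<n$. On $S_n$ we therefore have
$$y_{\tau+1}\ge\lambda y_\tau\ge(\lambda/b)\log(\delta N/5).$$
Consequently
$$\max_\theta O_1(\theta)\ge n^{-1}c^n(\delta N/5)^{\lambda/b}=N^{\lambda/b}(\log N)^{-O(1)}.$$

### Upper Bounds

Let $\hat\theta_k$ be the smallest posterior median. Put $r_k^2=\sum_{i<k}g_i^2$ and $\Xi=\sup_{k\ge1}r_k|\hat\theta_k-\theta|$.

**Lemma C.2.** *Under any controller, $\Pr_\theta(\Xi>t)\le N^2e^{-t^2/8}$.*

*Proof.* For $\theta'=\theta+\Delta$, let $Q_k(\theta')$ be the likelihood ratio against $\theta$. Then
$$\sqrt{Q_k(\theta')}\,e^{\Delta^2r_k^2/8}=\exp\Big(\frac\Delta2\sum_{i<k}g_iw_i-\frac{\Delta^2r_k^2}8\Big)$$
is the standard exponential martingale. Suppose $r_k|\hat\theta_k-\theta|>t$. The half-line from $\hat\theta_k$ pointing away from $\theta$ has posterior mass at least $1/2\ge\pi_k(\theta)$. It therefore contains some $\theta'$ with $Q_k(\theta')\ge1/N$, whose martingale exceeds $N^{-1/2}e^{t^2/8}$. Apply Ville's inequality and a union bound. ∎

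We use the controllers
$$u_k=-\sigma(x_k)\hat\theta_kg_k+X_{k+1},$$
with deterministic probes $0\le X_j\le N$. They satisfy
$$|x_{i+1}-X_{i+1}|\le\big(|\theta-\hat\theta_i|\,g_i+|w_i|\big)/4.\tag{7}$$
Fix a time $k\ge1$ and an integer $M$ independent of $N$ and $k$. Call an index $i\ge0$ *relevant* if $i\le M$ or $k-M\le i<k$. Take $M\ge2$, and let $T$ be the largest of $1$, $\Xi$ and the relevant $|w_i|$. For $t\ge1$,
$$\Pr\nolimits_\theta(T>t)\le(N^2+4M+2)e^{-t^2/8}.$$

If $k=1$ or $\hat\theta_{k-1}=\theta$, then $|x_k|\le N+T$. Otherwise $g_{k-2}\le r_{k-1}\le NT$, so (7) gives $|x_{k-1}|\le2NT$. In all cases $|x_k|\le(3NT)^b$. The event $\{T>\log N\}$ thus contributes $o(1)$ to $\mathbb E_\theta|x_k|^q$, uniformly in $k$ and $\theta$.

Assume from now on that $T\le\log N$. With $g_{-1}=1$, (7) gives, for relevant $i$,
$$|x_{i+1}-X_{i+1}|\le\max\{1,g_i/g_{i-1}\}\log N.\tag{8}$$

**Probing, for $b\ge4$.** Fix $\varepsilon\in(0,1)$. Let $D'_j$ be the sequence in (4) for some $b'>b$. For an integer $J$, put
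$$e_j=\frac{(1+\varepsilon)D'_j}{b\,D'_J},\qquad X_j=N^{e_j}\ \ (1\le j\le J),\qquad X_j=0\ \ (j>J).$$
Then $e_1>0=e_0$, $e_{j+1}>b(e_j-e_{j-1})$ for $j\ge1$, and $e_J<1/2\le\lambda/b$. By (4) and the identity $1-1/\lambda=\lambda/b$, we can choose $b'$ close to $b$ and $J$ large so that
$$b(e_J-e_{J-1})=(1+\varepsilon)(1-D'_{J-1}/D'_J)\le\lambda/b+2\varepsilon.$$
Take $M=J$. For large $N$, induction in (8) gives $X_j/2\le|x_j|\le2X_j$ for $1\le j\le J$. It then gives $|x_{J+1}|\le CN^{\lambda/b+2\varepsilon}\log N$.

For $i>J$ we have $r_i\ge g_J\ge2^{-b}N^{1+\varepsilon}>NT$, so $\hat\theta_i=\theta$. Hence $|x_k|\le T$ if $k>J+1$. Thus $\max_\theta O_q(\theta)\le N^{\lambda/b+3\varepsilon}$ for large $N$.

**No probing.** Let all $X_j=0$. Put $\omega=\log\log N$, and set $y_i=0$ for $i<0$. By (8),
$$y_{i+1}\le b(y_i-y_{i-1})^++\omega,\qquad k-M\le i<k.$$
Suppose $y_k>(b+1)^{M+1}\omega$. Since $y_{i+1}\le by_i+\omega$, backward induction gives $y_{k-j}>(b+1)^{M+1-j}\omega$ for $j\le M$. The numbers $Z_j=y_{k-j}-\omega$, $j\le M$, are then positive, and
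$$Z_j\le b(Z_{j+1}-Z_{j+2}),\qquad j\le M-2.$$
Writing $\rho_j=Z_j/Z_{j+1}>0$ and $f(\rho)=b(1-1/\rho)$, we get
$$\rho_j\le f(\rho_{j+1})<b,\qquad j\le M-2.\tag{9}$$
If $b<4$, then $f(\rho)\le\rho-(2\sqrt b-b)$ with $2\sqrt b-b>0$. So (9) is impossible for large $M$. Hence $|x_k|\le(\log N)^{(b+1)^{M+1}}$, which completes the proof. ∎

## Appendix D: Proof of Theorem VI.2 (The Price of Not Exploring)

**Upper bound.** Continue the last argument with $b\ge4$, supposing again that $y_k>(b+1)^{M+1}\omega$. The increasing map $f$ sends $D_{j+1}/D_j$ to $D_{j+2}/D_{j+1}$, and $D_2/D_1=b$. By (4) and (9), $\rho_0,\rho_1\le\lambda+\varepsilon$ for large $M$.

Since $|x_k|>T$, we have $\hat\theta_{k-1}\ne\theta$. Therefore $g_{k-2}\le N\log N$ and $Z_2\le b^{-1}\log N$. It follows that
$$y_k\le\omega+(\lambda+\varepsilon)^2b^{-1}\log N.$$
As $\lambda^2/b=\lambda-1$, the posterior-median controller attains the claimed exponent.

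**Lower bound.** Use the events of Lemma C.1 with $\delta=l/4$. Let $\zeta$ be the $(1+l)/2$ quantile of the standard Gaussian, so that $\zeta>\delta$. Fix $\varepsilon\in(0,1/3)$.

**Lemma D.1.** *For all sufficiently large $W$ and $N$, the following holds under every credible controller. On $G_k\cap\{g_{k-1}\le N^{1-\varepsilon}\}$, for $2\le i\le k$, we have $\mathcal A_i=\mathcal C_i$ and*
$$\Theta_N\cap I_i\subseteq\mathcal C_i\subseteq[t_i-2\zeta/g_{i-1},\ t_i+2\zeta/g_{i-1}].\tag{10}$$

*Proof.* Under $\pi_i$, the variable $s=g_{i-1}(\theta-t_i)$ lies on a lattice of mesh at most $N^{-\varepsilon}$. Since $t_i\in[\frac14,\frac34]$, the lattice extends at least $(W/4)^b/5$ on each side of zero. Its weights are proportional to $\exp(-(1+\eta_1)s^2/2+\eta_2s)$, where
$$\eta_1=\sum_{j<i-1}\frac{g_j^2}{g_{i-1}^2},\qquad\eta_2=\sum_{j<i-1}\frac{g_j}{g_{i-1}}(z_j-t_ig_j).$$
By (5) and $|z_j-t_ig_j|\le W+2$, both coefficients are $O(W^{1-b})$, uniformly in $i$. By convergence of Riemann sums, the distribution function of $s$ tends uniformly to the standard Gaussian one as $W,N\to\infty$. This proves (10).

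A credible controller has $a_0>0$, so $z_0\le-W$ on $G_k$. The masses of $\pi_1$ then fall by a factor of at least $e^{W/N}$ per grid step. Its median is therefore at most $(\log2)/W+2/N$, which lies outside $\mathcal C_0\subseteq[\frac{1-l}2,1]$. Hence $\mathcal A_1=\mathcal C_0\supseteq\Theta_N\cap I_1$.

For large $W$ we have $2\zeta/g_i\le\delta_i/8$. So (10) gives $\mathcal C_{i+1}\subseteq\Theta_N\cap I_i$ for $1\le i<k$. By induction this set lies in $\mathcal A_i$, and so $\mathcal A_{i+1}=\mathcal C_{i+1}$. ∎

On the event of the lemma, credibility gives
$$\delta/(8g_{i-1})\le|t_{i+1}-v_i|\le(2\zeta+1)/g_{i-1},\qquad1\le i<k.$$
For $i=1$ the upper bound holds because $t_2,v_1\in[0,1]$. Also $W/4\le|x_1|\le(W+2)/4$. By (6), there is a constant $c_1$ depending only on $l$ such that
$$|y_1-\log W|\le c_1,\qquad|y_{i+1}-b(y_i-y_{i-1})|\le c_1\quad(1\le i<k).$$
Solving this recursion and using (4),
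$$|y_k-D_k\log W|\le c_1\sum_{j\le k}D_j\le2c_1D_k.\tag{11}$$

We now choose $W$ so that some $g_n$ falls just short of $N$. Fix $\Lambda\ge2c_1/\varepsilon$ so large that Lemmas C.1 and D.1 apply to every $W\ge e^\Lambda$. By (4), for large $N$ there are $n=O(\log\log N)$ and $W\in[e^\Lambda,e^{b\Lambda}]$ with
$$bD_n\log W=(1-2\varepsilon)\log N.$$
Induction with (11) gives $g_k\le N^{(1+\varepsilon)(1-2\varepsilon)}\le N^{1-\varepsilon}$ on $G_k$ for all $k\le n$. It also gives $y_n\ge(1-3\varepsilon)b^{-1}\log N$ on $G_n$.

Thus $N\delta_k\ge5$ on $G_k$ for every $k\le n+1$, and Lemma C.1 gives
$$\Pr(E_{n+2})\ge c^{n+2}=(\log N)^{-O(1)}.$$
On this event, (5) gives $y_{n+2}\ge\lambda^2y_n$. Hence every credible controller satisfies
$$\max_\theta O_1(\theta)\ge N^{(1-3\varepsilon)(\lambda-1)}(\log N)^{-O(1)},$$
with constants independent of the controller. Since $\varepsilon$ is arbitrary, the theorem follows. ∎
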